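# The Number of Criteria Needed to Write Symmetric Generalized Quasi-variational Inclusion Problems as Vector Quasi-equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hung studied symmetric generalized quasi-variational inclusion problems and obtained symmetric vector quasi-equilibrium problems as a special case. We prove a converse. Let the two unknowns range over convex bodies $A\subset\mathbb R^m$ and $B\subset\mathbb R^n$. At test points in the interior of $A$, every inclusion for the first unknown that satisfies their assumptions is equivalent to a condition $f\notin-\operatorname{int}\mathbb R^{m+1}_+$. The components of $f$ are upper semicontinuous, quasiconcave in the unknown, and convex and continuous in the test variable. The number $m+1$ is optimal when $m\ge2$ and $n\ge4m-6$. The components can instead be made Lipschitz in all variables and quasiconvex in the test variable. In the same dimensions, the optimal number is then $m$ or $m+1$. On infinite-dimensional compact convex subsets of Banach spaces, no finite number suffices in general.

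*2020 Mathematics Subject Classification.* 49J40, 90C29, 26B25, 55M20.

*Keywords.* Quasi-variational inclusion problems, Vector quasi-equilibrium problems, Generalized quasiconvexity, Representation, Borsuk–Ulam theorem.

## 1. Introduction

Let $A\subset\mathbb R^m$ and $B\subset\mathbb R^n$ be convex bodies, that is, compact convex sets with nonempty interior. Let $K:A\times B\to2^A$ and $T:A\times B\to2^B$ be constraint mappings. Symmetric quasi-equilibrium problems go back to Noor and Oettli [14] for real functions and to Fu [7] for vector functions. For $f:A\times B\times A\to\mathbb R^k$ and $g:B\times A\times B\to\mathbb R^l$, the weak vector problem has the following form.

(SVQEP): Find $(x,y)$ with $x\in K(x,y)$, $y\in T(x,y)$ and
$$f(x,y,z)\notin-\operatorname{int}\mathbb R^k_+\quad\forall z\in K(x,y),\qquad g(y,x,w)\notin-\operatorname{int}\mathbb R^l_+\quad\forall w\in T(x,y).$$

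Chen, Huang and Wen [4] treated a strong set-valued version. Anh and Hung [2] went further and replaced the ordering cone by a moving target. Their data are multifunctions $F,P$ on $A\times B\times A$ and $G,Q$ on $B\times A\times B$, with values in a locally convex space.

(SQIP$_1$): Find $(x,y)$ with $x\in K(x,y)$, $y\in T(x,y)$ and
$$F(x,y,z)\cap P(x,y,z)\ne\emptyset\quad\forall z\in K(x,y),\qquad G(y,x,w)\cap Q(y,x,w)\ne\emptyset\quad\forall w\in T(x,y).$$

(SQIP$_2$) is the same problem with the conditions $F\subseteq P$ and $G\subseteq Q$.

The existence theorems of [2] impose two convexity assumptions at once, one in the unknown $x$ and one in the test variable $z$. Both concern only the set where the inclusion holds. Ordinary convexity and quasiconcavity concern all level sets of a function, so the class of [2] looks much larger than the classical one. We ask whether its members can be rewritten as problems (SVQEP) whose components have the ordinary properties in both variables, and how many components are needed. We call such components *criteria* (Definition 2.3).

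Under the assumptions of [2] we prove the following.

1. At test points in $\operatorname{int}A$, $m+1$ criteria always suffice. They can be chosen convex in $z$, or Lipschitz in all variables (Theorems 3.1 and 3.3). The solutions are unchanged for all convex-valued constraints whose values meet the interiors of $A$ and $B$ (Theorem 5.1).
2. If $m\ge2$ and $n\ge4m-6$, some problem with continuous real data requires $m+1$ criteria convex in $z$, and at least $m$ criteria of any kind (Theorem 4.3). These bounds hold even if only the solution sets for constant constraints have to be reproduced (Theorem 5.3).
3. On infinite-dimensional compact convex subsets of Banach spaces, some inclusion is not described by any finite family of criteria (Theorem 5.4).

The closest earlier work that we know concerns preferences. De Finetti [5] and Kannai [9] studied when a nested family of convex sets consists of the level sets of a concave function. That question involves convexity in one variable. Shafer [16] represented continuous complete relations by skew-symmetric functions, and Nishimura and Ok [13] represented nontransitive relations by families of sets of utilities; see also [1]. These theorems do not give functions with convexity properties in both arguments, nor a count in terms of the dimension.

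Section 2 collects definitions and tools. Section 3 constructs the representations, and Section 4 proves the lower bounds. Section 5 draws the consequences for the symmetric problems.

## 2. Preliminaries

Put $E=A\times B\times A$. We treat the condition on the first unknown, since the other one is handled by exchanging $A$ and $B$. The Euclidean norm is $|\cdot|$, and the empty set counts as convex.

**Definition 2.1.** A set $R\subset E$ is *admissible* if

- (A1) $(x,y,x)\in R$ for all $(x,y)$;
- (A2) $S(x,y):=\{z\in A:(x,y,z)\notin R\}$ is convex for all $(x,y)$;
- (A3) $\{x\in A:(x,y,z)\in R\}$ is convex for all $(y,z)$;
- (A4) $R$ is closed.

A set satisfying (A2) and (A3) is a *saddle set*.

**Remark 2.2.** Take $R=\{F\cap P\neq\emptyset\}$ for (SQIP$_1$) and $R=\{F\subseteq P\}$ for (SQIP$_2$). Then (A1)–(A4) are assumptions (ii)–(v) of Theorems 3.2 and 3.5 in [2], with (iii) read as it is used in the proof there. In particular, (A3) is generalized $P$-quasiconvexity of type I or II. We call a problem admissible if the sets associated with both of its conditions are admissible.

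**Definition 2.3.** A function $f:E\to\mathbb R$ is *quasi-saddle* if it is quasiconcave in $x$ and quasiconvex in $z$. Equivalently, every set $\{f\ge t\}$ is a saddle set. A *criterion* is an upper semicontinuous quasi-saddle function that is continuous in $z$. It is a *convex criterion* if it is also convex in $z$.

For fixed $y$, a criterion satisfies the hypotheses of Sion's minimax theorem [17]. With $C=\mathbb R^k_+$, a vector of convex criteria is $C$-convex in $z$ and $C$-quasiconcave in $x$ in the usual sense [10].

**Definition 2.4.** The criteria $f_1,\dots,f_k$ *represent* $R$ if, for all $(x,y,z)\in A\times B\times\operatorname{int}A$,
$$(x,y,z)\in R\iff (f_1,\dots,f_k)(x,y,z)\notin-\operatorname{int}\mathbb R^k_+ .$$
The right-hand side means that $\max_if_i(x,y,z)\ge0$.

Working with $R$ in place of the data is the viewpoint of variational relation problems [11]. Example 3.5 explains why boundary test points are left out.

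**Lemma 2.5.** *Let $\phi_1,\phi_2,\dots$ be a finite or infinite sequence of quasi-saddle functions with values in $[0,1]$. Suppose that, for $k<l$, $\phi_k=1$ wherever $\phi_l>0$. If $c_k\ge0$ and $\sum c_k<\infty$, then $\sum c_k\phi_k$ is quasi-saddle.*

*Proof.* Pointwise limits of quasi-saddle functions are quasi-saddle. So we may assume that the sum is finite and that all $c_k>0$. If $t=c_1+\dots+c_{k-1}+\theta c_k$ with $0<\theta\le1$, then $\{\sum c_j\phi_j\ge t\}=\{\phi_k\ge\theta\}$. All other superlevel sets are empty or the whole domain. □

**Lemma 2.6.** (cf. [15]) *For every $\delta>0$, the set $B$ has a finite cover $\mathcal U_0\cup\dots\cup\mathcal U_n$ by nonempty relatively open sets of diameter less than $\delta$, such that the members of each $\mathcal U_k$ are pairwise disjoint.*

To see this, triangulate $\mathbb R^n$ finely and pass to the barycentric subdivision. Let $\mathcal U_k$ consist of the nonempty traces on $B$ of the open stars of the barycentres of the original $k$-simplices.

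For $m\ge2$, let $V$ be the Stiefel manifold of orthonormal pairs $v=(v_1,v_2)$ in $\mathbb R^m$. The group $\Gamma=\{\pm1\}^2$ acts freely on $V$ by $\gamma v=(\gamma_1v_1,\gamma_2v_2)$, and it acts coordinatewise on $\mathbb R^2$. The quotient $\Sigma_m=V/\Gamma$ is a closed smooth manifold of dimension $2m-3$.

**Lemma 2.7.** ([3]; see also [6]) *Let $\Phi=(\Phi_1,\Phi_2):V\to\mathbb R^{m-1}\times\mathbb R^{m-2}$ be continuous, with $\Phi(\gamma v)=(\gamma_1\Phi_1(v),\gamma_2\Phi_2(v))$ for all $\gamma$ and $v$. Then $\Phi$ has a zero.*

We recall the reason. Such maps are the sections of a vector bundle of rank $2m-3$ over $\Sigma_m$. The section formed by the last $m-1$ coordinates of $v_1$ and the last $m-2$ coordinates of $v_2$ has exactly one zero, which is transversal. Hence the top Stiefel–Whitney class of the bundle is nonzero, and every section vanishes somewhere [12].

## 3. Existence of Representations

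**Theorem 3.1.** *Every admissible set $R$ is represented by $m+1$ convex criteria $f_0,\dots,f_m$ that are $1$-Lipschitz in $z$. More precisely,*
$$\{\max\nolimits_if_i\ge0\}=R\cup(A\times B\times\partial A).\tag{3.1}$$

*Proof.* Let $a_0,\dots,a_m$ be the unit vertices of a regular simplex centred at the origin, so that $\langle a_i,a_j\rangle=-1/m$ for $i\neq j$. Put $h_i(w)=\max_{j\ne i}\langle a_j,w\rangle$ and $d=\operatorname{diam}A$. Define
$$f_i(x,y,z)=\begin{cases}\inf\{h_i(z-s):s\in S(x,y)\}&\text{if }S(x,y)\neq\emptyset,\\ d&\text{otherwise.}\end{cases}$$
Then $|f_i|\le d$.

(1) *Each $f_i$ is a convex criterion.* The function $h_i$ is convex and $1$-Lipschitz. By (A2), so is $f_i(x,y,\cdot)$. For $t\le d$ we have
$$f_i(x,y,z)<t\iff\text{some }s\in A\text{ satisfies }h_i(z-s)<t\text{ and }(x,y,s)\notin R.$$
By (A4), the set $\{f_i<t\}$ is a union of relatively open sets. Thus $f_i$ is upper semicontinuous. The same equivalence gives
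$$\{x:f_i(x,y,z)\ge t\}=\bigcap_{s\in A,\ h_i(z-s)<t}\{x:(x,y,s)\in R\},$$
and this set is convex by (A3).

(2) *The inclusion $\supset$ in (3.1).* Let $(x,y,z)\in R$ or $z\in\partial A$. We may assume that $S(x,y)\neq\emptyset$. The point $z$ is not interior to this convex set, so there is $p\ne0$ with $\langle p,z-s\rangle\ge0$ for all $s\in S(x,y)$. After multiplication by a positive number, $p$ lies in a facet $\operatorname{conv}\{a_j:j\ne i\}$. Then $h_i(z-s)\ge\langle p,z-s\rangle\ge0$ for all such $s$, and so $f_i(x,y,z)\ge0$.

(3) *The inclusion $\subset$ in (3.1).* Let $z\in S(x,y)\cap\operatorname{int}A$. By (A4), $z-\varepsilon a_i\in S(x,y)$ for small $\varepsilon>0$. Hence $f_i(x,y,z)\le-\varepsilon/m<0$ for every $i$. □

**Remark 3.2.** The function $\max_if_i$ is a polyhedral version of Hiriart-Urruty's oriented distance [8] to $S(x,y)$. It has every property of a convex criterion except, possibly, quasiconcavity in $x$. The number of criteria therefore measures the cost of keeping both convexity properties together.

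No continuity of $F$ or $P$ has been assumed. Nevertheless, the criteria can be made Lipschitz.

**Theorem 3.3.** *Every admissible set is represented by $m+1$ criteria that are Lipschitz on $E$ and satisfy (3.1).*

*Proof.* Let $f$ be one of the criteria of Theorem 3.1, and put $W=\{f\ge0\}$. It suffices to find a Lipschitz quasi-saddle function $\hat f$ with $\{\hat f\ge0\}=W$. We may assume that $W\neq\emptyset$.

(1) *Regularization in $x$.* Define
$$q(x,y,z)=\max_{x'\in A}\min\{f(x',y,z),-|x-x'|\}.$$
This function is upper semicontinuous and nonpositive, and its zero set is $W$. Each $q_y:=q(\cdot,y,\cdot)$ is $1$-Lipschitz for the maximum metric on $A\times A$.

For $s\ge0$, we have $q(x,y,z)\ge-s$ exactly when $f(x',y,z)\ge-s$ for some $x'\in A$ with $|x-x'|\le s$. The points $x$ with this property form the trace on $A$ of the sum of a convex set and a ball. The points $z$ without it form an intersection of convex sets. Hence $q$ is quasi-saddle.

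(2) *For every relatively open $O\supset W$ there is a Lipschitz quasi-saddle function $\phi:E\to[0,1]$ that equals $1$ near $W$ and $0$ outside $O$.*

By compactness and upper semicontinuity, there is $\rho>0$ such that
$$q(x,b,z)\ge-(2n+3)\rho,\quad |y-b|\le\rho\quad\Longrightarrow\quad(x,y,z)\in O.\tag{3.2}$$
Apply upper semicontinuity at the points of a finite $\rho/3$-net of $A\times A$. For every $b\in B$ this gives $r(b)\in(0,\rho)$ such that
$$q_y\le q_b+\rho\qquad\text{whenever }|y-b|<r(b).\tag{3.3}$$

Write $N(b,r)$ for the open ball in $B$, and put $\lambda_{-1}=\rho$. For $k=0,\dots,n$ in turn, set $r_k(b)=\min\{r(b),\lambda_{k-1}/2\}$. By Lebesgue's covering lemma, choose $\lambda_k\in(0,\lambda_{k-1}]$ such that every ball $N(u,\lambda_k)$ lies in some ball $N(b,r_k(b))$.

Take a cover from Lemma 2.6 with $\delta=\lambda_n/4$. For $U\in\mathcal U_k$, choose $u_U\in U$ and $b_U\in B$ with $N(u_U,\lambda_k)\subset N(b_U,r_k(b_U))$. By (3.3),
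$$|y-b_U|<\rho\quad\text{and}\quad q_y\le q_{b_U}+\rho\qquad(y\in U).\tag{3.4}$$
Suppose that $U\in\mathcal U_k$ meets $U'\in\mathcal U_l$, where $k<l$. Then $|b_{U'}-u_U|<\lambda_{l-1}/2+\lambda_n/2\le\lambda_k$, and (3.3) gives
$$q_{b_{U'}}\le q_{b_U}+\rho.\tag{3.5}$$

Put $t_k=-(2(n-k)+3)\rho$. Let $\theta_k$ be $0$ on $(-\infty,t_k]$, $1$ on $[t_k+\rho,\infty)$, and affine in between. Take a Lipschitz partition of unity $(\pi_U)$ on $B$ with $\operatorname{supp}\pi_U\subset U$, and define
$$\phi(x,y,z)=\sum_{k=0}^n\sum_{U\in\mathcal U_k}\pi_U(y)\,\theta_k\big(q(x,b_U,z)\big).$$
This function is Lipschitz, and it vanishes outside $O$ by (3.2) and (3.4).

Fix $y$. It belongs to at most one member of each $\mathcal U_k$. Suppose that it belongs to $U\in\mathcal U_k$ and $U'\in\mathcal U_l$ with $k<l$. Since $t_l\ge t_k+2\rho$, (3.5) shows that $\theta_k(q_{b_U})=1$ wherever $\theta_l(q_{b_{U'}})>0$. By Lemma 2.5, $\phi$ is quasi-saddle.

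Finally, let $(x,y,z)\in W$. If $U\in\mathcal U_k$ and $y\in\operatorname{supp}\pi_U$, then (3.4) gives $q(x,b_U,z)\ge-\rho>t_k+\rho$. All other $\pi_U$ vanish near $y$. Thus $\phi=1$ near $(x,y,z)$.

(3) *Summation.* Put $\phi_0=1$. For $j\ge1$, obtain $\phi_j$ from (2) with
$$O=\{\operatorname{dist}(\cdot,W)<1/j\}\cap\operatorname{int}_E\{\phi_{j-1}=1\}.$$
Let $c_j=2^{-j}/(1+\operatorname{Lip}\phi_j)$ and $\hat f=\sum_{j\ge1}c_j(\phi_j-1)$. Then $\hat f$ is Lipschitz, zero on $W$ and negative elsewhere. It is quasi-saddle by Lemma 2.5. □

The first example below shows that Theorems 3.1 and 3.3 cannot be merged. The second shows that Theorem 3.1 cannot be extended to boundary test points.

**Example 3.4.** Let $A=[0,4]$. Put $S(x,y)=(2,4]$ for $x<1$, $S(x,y)=(3,4]$ for $1\le x<2$, and $S(x,y)=\emptyset$ for $x\geq2$. This defines an admissible set. Suppose that finitely many continuous convex criteria represent it. Then $h=\max_if_i(1,y,\cdot)$ is convex, and $h\le0$ on $(2,4)$ by continuity. This is incompatible with $h(5/2)\ge0$ and $h(7/2)<0$.

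**Example 3.5.** Let $A=[0,1]^2$. Put
$$S(x,y)=\{z\in A:z_2<1/2\}\setminus([1/2,1]\times\{0\})$$
when $x_2>1/2$, and $S(x,y)=\emptyset$ otherwise. This also defines an admissible set. Fix $x_2>1/2$. A continuous convex function that is negative on $S(x,y)$ is negative at $(0,0)$ and nonpositive at $(1,0)$. It is therefore negative at $(1/2,0)\notin S(x,y)$. So no family of convex criteria describes $R$ at this boundary point.

## 4. Optimality

The proof has two parts. Lemma 4.1 limits how much of one planar relation a single criterion can describe. Lemma 4.2 shows that too few criteria must exceed this limit on some plane.

Let $D\subset\mathbb R^2$ be a closed disc centred at $0$. Put $D^\pm=\{u\in D:\pm u_2\ge0\}$ and $\psi(u)=(u_1^{1/3},u_2^{1/3})$, with real cube roots. The use of a pencil of half-planes as an obstruction is in the spirit of the classical examples of nonconcavifiable preferences [5, 9].

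**Lemma 4.1.** *Let $\varphi:D\times D\to\mathbb R$ be quasiconcave in the first variable, and continuous and quasiconvex in the second. Assume that for every $u\in D\setminus\{0\}$ there is $\varepsilon(u)>0$ such that*
$$\varphi(u,w)<0\quad\text{whenever }\langle\psi(u),w\rangle<0\text{ and }|w|<\varepsilon(u).\tag{4.1}$$
*Put $M=\{u:\varphi(u,0)\ge0\}$. Then:*

*(i) $0\notin\operatorname{int}M$;*

*(ii) if $\varphi$ is convex in the second variable, $M$ contains neither $D^+$ nor $D^-$.*

*Proof.* The set $M$ is convex. We take each $\varepsilon(u)$ smaller than the radius of $D$, and we put $\nu(u)=\psi(u)/\|\psi(u)\|_\infty$ for $u\ne0$.

(1) *The sublevel sets near the origin.* Fix $u\in M\setminus\{0\}$, write $\nu=\nu(u)$, and let $H$ be the open half-disc of points $w$ in (4.1). For $t>0$, the set
$$L_t(u)=\{w\in D:\varphi(u,w)<-t\}$$
is convex, and every point of $H$ belongs to it for small $t$. Let $p_t$ be the point of least norm in its closure. Then $p_t\to0$ as $t\downarrow0$. Also $p_t\neq0$, because $\varphi(u,p_t)\le-t$. Define
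$$c_t(u)=|\nu|\,|p_t|,\qquad\nu_t(u)=-|\nu|\,p_t/|p_t|.$$
The projection inequality gives
$$L_t(u)\subset\{w:\langle\nu_t(u),w\rangle\le-c_t(u)\}.\tag{4.2}$$
Any cluster point of $\nu_t(u)$ has norm $|\nu|$ and has nonpositive inner product with all points of $H$. Hence $\nu_t(u)\to\nu$.

We claim that
$$\langle\nu,w\rangle<-1\quad\Longrightarrow\quad c_t(u)w\in L_t(u)\text{ for all small }t.\tag{4.3}$$
Indeed, $d_t=w-p_t/c_t(u)$ tends to $d=w+\nu/|\nu|^2$, and $\langle\nu,d\rangle<0$. Choose $s>0$ with $sd\in H$, and a triangle in $H$ that has $sd$ in its interior. For small $t$, this triangle lies in $L_t(u)$, and so $p_t+sd_t\in\operatorname{int}L_t(u)$. The point $c_t(u)w=p_t+c_t(u)d_t$ lies strictly between this interior point and $p_t\in\overline{L_t(u)}$. This proves (4.3).

(2) *A three-point inequality.* Write $X_t\lesssim Y_t$ if $\limsup_{t\downarrow0}X_t/Y_t\le1$. Let $u',u''\in M$ be linearly independent, let $u\in[u',u'']$, and suppose that $\nu(u)=\alpha\nu(u')+\beta\nu(u'')$ with $\alpha,\beta>0$. We show that
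$$\alpha c_t(u')+\beta c_t(u'')\lesssim c_t(u).\tag{4.4}$$

Otherwise, along a sequence $t\downarrow0$, the ratios $c_t(u')/c_t(u)$ and $c_t(u'')/c_t(u)$ have limits $\ell',\ell''\in[0,\infty]$ with $\alpha\ell'+\beta\ell''>1$. Choose real numbers $s'<\ell'$ and $s''<\ell''$ with $\alpha s'+\beta s''>1$. The vectors $\nu(u')$ and $\nu(u'')$ are independent, so there is $w$ with $\langle\nu(u'),w\rangle=-s'$ and $\langle\nu(u''),w\rangle=-s''$.

Far enough along the sequence, $c_t(u)w$ belongs to $L_t(u)$ by (4.3). By (4.2), it belongs to neither $L_t(u')$ nor $L_t(u'')$. This contradicts quasiconcavity in the first variable.

(3) *A zigzag.* Suppose that $M$ contains $a=(r,0)$, $-a$ and $b=(0,r)$, where $r>0$. Fix an integer $N\geq1$, put $\delta=1/N$, and consider the points
$$b_j=\frac{b}{1+2j\delta},\qquad b_j'=\frac{b+\delta a}{1+(2j+1)\delta}.$$
We have $b_0=b$, $b_N=b/3$, $b_j'\in[b_j,a]$ and $b_{j+1}\in[b_j',-a]$. Thus all these points lie in $M$. Moreover,
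$$\nu(b_j')=\nu(b_j)+\delta^{1/3}\nu(a),\qquad\nu(b_{j+1})=\nu(b_j')+\delta^{1/3}\nu(-a).$$
By (4.4),
$$c_t(b_j)+\delta^{1/3}c_t(a)\lesssim c_t(b_j')\lesssim c_t(b_{j+1}).$$
After $N$ steps we get $N^{2/3}c_t(a)\lesssim c_t(b/3)$. Since $N$ is arbitrary,
$$c_t(b/3)/c_t(a)\to\infty\qquad(t\downarrow0).\tag{4.5}$$

(4) *Proof of (i).* Suppose that $0\in\operatorname{int}M$. For small $r$, the set $M$ contains $\pm a$, $b$ and $e=2a-b/3$. The point $a$ is the midpoint of $b/3$ and $e$, and $\nu(a)=6^{-1/3}\nu(b/3)+\nu(e)$. By (4.4), $6^{-1/3}c_t(b/3)\lesssim c_t(a)$. This contradicts (4.5).

(5) *Proof of (ii).* By reflecting both variables, it suffices to exclude $D^+\subset M$. In that case (4.5) holds. Let $u\in M\setminus\{0\}$. Continuity and (4.1) give $\varphi(u,0)=0$.

The convex function $\varphi(u,\cdot)$ has a subgradient at $0$. Hence $\varphi(u,w)\ge-\Lambda|w|$ for some $\Lambda>0$, and $|p_t|\ge t/\Lambda$. For a fixed $w\in H$, convexity gives $\varphi(u,sw)\le s\varphi(u,w)$ for $0\le s\le1$. Hence $|p_t|\le t|w|/|\varphi(u,w)|$ for small $t$. So $c_t(u)/t$ stays between two positive constants. For $u=a$ and $u=b/3$, this contradicts (4.5). □

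**Lemma 4.2.** *Let $m\ge2$, and let $M_1,\dots,M_m$ be closed, possibly empty, sets that cover $V\times D$ and are invariant under $(v,u)\mapsto(\gamma v,\gamma u)$ for $\gamma\in\Gamma$. Suppose that every fibre $M_i(v)=\{u:(v,u)\in M_i\}$ is convex and does not contain $0$ in its interior. Then $M_m(v)$ equals $D^+$ or $D^-$ for some $v$.*

*Proof.* Let $d_i$ be the Euclidean distance to $M_i$, with $d_i=\infty$ if $M_i=\emptyset$. For $\varepsilon>0$, the functions
$$\chi_i^\varepsilon=\frac{(\varepsilon-d_i)_+}{\sum_j(\varepsilon-d_j)_+}$$
form a continuous invariant partition of unity on $V\times D$. Their moments
$$\mu_i^\varepsilon(v)=\int_D\chi_i^\varepsilon(v,u)\,u\,du\in\mathbb R^2$$
satisfy $\mu_i^\varepsilon(\gamma v)=\gamma\mu_i^\varepsilon(v)$ and $\sum_i\mu_i^\varepsilon=0$.

Apply Lemma 2.7 to the first coordinates of $\mu^\varepsilon_1,\dots,\mu^\varepsilon_{m-1}$ and the second coordinates of $\mu^\varepsilon_1,\dots,\mu^\varepsilon_{m-2}$. We obtain $v_\varepsilon\in V$ such that $\mu_i^\varepsilon(v_\varepsilon)=0$ for $i\le m-2$, and such that the first coordinate of $\mu_m^\varepsilon(v_\varepsilon)$ is zero.

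Along a sequence $\varepsilon\downarrow0$, we have $v_\varepsilon\to v$ and $\chi_i^\varepsilon(v_\varepsilon,\cdot)\to\chi_i$ weakly in $L^2(D)$. The limits are nonnegative and have sum $1$. Since $M_i$ is closed, $\chi_i=0$ almost everywhere outside $M_i(v)$. The conditions on the moments pass to the limit.

By assumption, there are unit vectors $p_i$ with $M_i(v)\subset\{u:\langle p_i,u\rangle\ge0\}$. For $i\le m-2$ we have $\int_D\chi_i(u)\langle p_i,u\rangle\,du=0$, and so $\chi_i=0$ almost everywhere. Therefore the closed sets $M_{m-1}(v)$ and $M_m(v)$ cover $D$.

It follows that $p_{m-1}=-p_m$, that $M_m(v)=\{u\in D:\langle p_m,u\rangle\ge0\}$, and that $\chi_m$ is the indicator of this half-disc. Its moment is a positive multiple of $p_m$ and has first coordinate zero. Hence $p_m=(0,\pm1)$. □

**Theorem 4.3.** *Let $m\ge2$ and $n\ge4m-6$, and let $A\subset\mathbb R^m$, $B\subset\mathbb R^n$ be any convex bodies. There is a continuous function $F:E\to\mathbb R$ such that $R=\{F\ge0\}$ is admissible and*

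*(i) every representation of $R$ has at least $m$ criteria;*

*(ii) every representation of $R$ by convex criteria has at least $m+1$ criteria.*

*Proof.* (1) *The data.* Translate $A$ so that $0\in\operatorname{int}A$. Since $n\ge2\dim\Sigma_m$, Whitney's embedding theorem [18] lets us regard $\Sigma_m$ as a smooth submanifold of $\operatorname{int}B$. Let $O\subset B$ be a tubular neighbourhood of it, with retraction $\sigma:O\to\Sigma_m$. Let $\kappa:B\to[0,1]$ be continuous, equal to $1$ on $\Sigma_m$ and supported in $O$. Put $F=0$ for $y\notin O$. For $y\in O$ with $\sigma(y)=[v]$, put
$$F(x,y,z)=\kappa(y)\Big(\langle v_1,x\rangle\langle v_1,z\rangle^3+\langle v_2,x\rangle\langle v_2,z\rangle^3\Big).\tag{4.6}$$

The expression does not depend on the signs of $v_1$ and $v_2$. So $F$ is well defined and continuous, which gives (A4). It is nonnegative for $z=x$ and linear in $x$, which gives (A1) and (A3). Since $s^3+t^3$ and $s+t$ have the same sign, the bracket in (4.6) has the sign of
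$$\langle v_1,x\rangle^{1/3}\langle v_1,z\rangle+\langle v_2,x\rangle^{1/3}\langle v_2,z\rangle.\tag{4.7}$$
This is linear in $z$, which gives (A2).

(2) *Restriction to planes.* Suppose that $f_1,\dots,f_k$ represent $R$. Choose the radius of $D$ so small that the closed ball of that radius about $0$ lies in $\operatorname{int}A$. For $v\in V$ and $u,w\in D$, define
$$\varphi_{i,v}(u,w)=f_i\big(u_1v_1+u_2v_2,\ [v],\ w_1v_1+w_2v_2\big),$$
and let $M_i=\{(v,u):\varphi_{i,v}(u,0)\ge0\}$. In these coordinates (4.7) equals $\langle\psi(u),w\rangle$. Consequently,
$$\text{every }\varphi_{i,v}\text{ satisfies (4.1), and the sets }M_i\text{ cover }V\times D.\tag{4.8}$$

(3) *Counting.* From now on we use only (4.8) and the fact that the $f_i$ are criteria. The sets $M_i$ are closed and invariant, and their fibres are convex. By Lemma 4.1(i), no fibre contains $0$ in its interior.

Suppose that $k\le m$, and put $M_i=\emptyset$ for $k<i\le m$. By Lemma 4.2, some fibre $M_m(v)$ is $D^+$ or $D^-$. In particular $M_m\neq\emptyset$, so $k=m$. This proves (i). By Lemma 4.1(ii), $f_m$ is not a convex criterion. This proves (ii). □

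**Remark 4.4.** With $P\equiv[0,\infty)$, the function (4.6) gives an instance of both (SQIP$_1$) and (SQIP$_2$). For each $y$, its relation is described by one function linear in $x$, and also by one function linear in $z$. The obstruction arises only when both convexity properties are required of the same criteria.

**Remark 4.5.** For $m\ge2$ and $n\ge4m-6$, the optimal number of convex criteria is thus exactly $m+1$. For continuous or Lipschitz criteria it is $m$ or $m+1$, and we have not determined which. We have also not determined the optimal numbers for smaller $n$. Using pairs $v$ in a subspace $\mathbb R^d$, the same proof gives the lower bounds $d$ and $d+1$ whenever $2\le d\le m$ and $n\ge4d-6$.

## 5. Applications

### 5.1. Symmetric vector quasi-equilibrium problems

**Theorem 5.1.** *Consider an admissible problem (SQIP$_1$) or (SQIP$_2$) on convex bodies $A\subset\mathbb R^m$ and $B\subset\mathbb R^n$. There are maps*
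$$f:A\times B\times A\to\mathbb R^{m+1},\qquad g:B\times A\times B\to\mathbb R^{n+1},$$
*independent of $K$ and $T$, with the following property. Whenever the values of $K$ and $T$ are convex and meet $\operatorname{int}A$ and $\operatorname{int}B$ respectively, the problem has the same solutions as (SVQEP). The components of $f$ and $g$ can be chosen to be all convex criteria, or all Lipschitz criteria.*

*Proof.* Apply Theorem 3.1 or Theorem 3.3 to each of the two conditions. The sets $\{z:(x,y,z)\in R\}$ and $\{z:\max_if_i(x,y,z)\ge0\}$ are closed and agree in $\operatorname{int}A$. The set $K(x,y)\cap\operatorname{int}A$ is dense in $K(x,y)$. Hence $K(x,y)$ lies in one of the two sets exactly when it lies in the other. The same argument applies to $T$. □

**Remark 5.2.** The set in (3.1) is again admissible. So, in finite dimensions and for constraints meeting the interiors, Theorems 3.2 and 3.5 of [2] can be recovered from their special case with continuous vector functions, Theorem 5.8 of [2].

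Asking only for the same solutions does not reduce the lower bounds.

**Theorem 5.3.** *Let $A$, $B$ and $F$ be as in Theorem 4.3, with $G\equiv\{0\}$ and $P\equiv Q\equiv[0,\infty)$. Let $f$ have $k$ components, all of them criteria, and let $g$ be arbitrary. Suppose that (SVQEP) has the same solutions as the inclusion problem for all constant compact convex constraints $K\subset\operatorname{int}A$ and $T\subset\operatorname{int}B$. Then $k\ge m$. If the criteria are convex, then $k\ge m+1$.*

*Proof.* It suffices to verify (4.8). Singleton constraints show that $g(y,x,y)\notin-\operatorname{int}\mathbb R^l_+$ for interior points $x$ and $y$. So the second condition of (SVQEP) holds automatically when $T=\{[v]\}$.

Fix $v\in V$ and $u\in D$, and consider the convex set
$$L=\{w\in D:\varphi_{i,v}(u,w)<0\text{ for all }i\}.$$
Take for $K$ the segment $[u,w]$ in the plane of $v$. Since $\langle\psi(u),u\rangle\ge0$, the hypothesis gives
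$$[u,w]\cap L\neq\emptyset\iff\langle\psi(u),w\rangle<0\qquad(w\in D).$$
Thus $L\subset\{w:\langle\psi(u),w\rangle<0\}$. In particular $0\notin L$, so the sets $M_i$ cover $V\times D$.

Now let $u\ne0$, so that $\langle\psi(u),u\rangle>0$. Let $w_0$ lie on the diameter of $D$ orthogonal to $\psi(u)$, and let $w\to w_0$ from the negative side. The sets $[u,w]\cap L$ are nonempty, and their points tend to $w_0$. Hence $\overline L$ contains this diameter and a point on its negative side. By convexity, $L$ contains the interior of the triangle that they span. This gives (4.1). □

### 5.2. Problems in Banach spaces

The stability results of [2] are set in Banach spaces. Definitions 2.1 and 2.3 make sense there without change.

**Theorem 5.4.** *Let $A$ and $B$ be infinite-dimensional compact convex subsets of Banach spaces. There is a continuous function $F:E\to\mathbb R$ such that $\{F\ge0\}$ is admissible and differs from $\{\max_if_i\ge0\}$ for every finite family of criteria $f_1,\dots,f_k$.*

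*Proof.* Choose pairwise disjoint nonempty relatively open sets $O_m\subset B$, $m\ge2$. Each of them contains simplices of every dimension, and so $O_m$ contains a copy of $\Sigma_m$. A compact manifold is an absolute neighbourhood retract. After shrinking $O_m$, we may therefore assume that it retracts onto $\Sigma_m$. Formula (4.6) defines a continuous function $F_m$ on $\mathbb R^m\times B\times\mathbb R^m$ that vanishes for $y\notin O_m$.

Choose an $m$-simplex $\Delta_m\subset A$. By the Hahn–Banach theorem, there is a continuous affine map $\pi_m:A\to\mathbb R^m$ that is injective on $\Delta_m$ and sends its barycentre to $0$. Put
$$F(x,y,z)=\sum_{m\ge2}\varepsilon_mF_m(\pi_mx,y,\pi_mz),$$
where the numbers $\varepsilon_m>0$ make the series converge uniformly. For each $y$ at most one term is nonzero, so $\{F\ge0\}$ is admissible.

Suppose that $k$ criteria describe this set, and restrict them to $\Delta_m\times\Sigma_m\times\Delta_m$. Steps (2) and (3) of the proof of Theorem 4.3 use only parameters $y\in\Sigma_m$. They give $k\ge m$ for every $m$, which is impossible. □
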